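# On Delayed Generalization without Distribution Shift: Gradient Descent Can Be a Worst-Case Interpolator

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent converges in direction to the support vector machine, which learns halfspaces in $\mathbb R^d$ from $N$ samples with the optimal error $O(d/N)$. An arbitrary halfspace that fits the sample can be worse by a factor $\ln(N/d)$. We ask which of these rates describes gradient descent in finite time. We construct a distribution with inverse-polynomial margin on which gradient descent, with the exponential or logistic loss, fits the sample in polynomial time. Yet every iterate up to an exponentially large time has test error at least
$$(1-o(1))\Big\lfloor\frac{d-5}{2}\Big\rfloor\frac{\ln(N/d)}{N},$$
and the error later falls to zero. With high probability, no interpolating halfspace exceeds the same expression with coefficient $\lfloor d/2\rfloor$, so the leading constant is sharp as $d$ grows. A second distribution shows that, for fixed $N$ and $d$, reaching the optimal rate can take $\exp(\Omega(\kappa^2))$ iterations, where $\kappa$ is the radius-to-margin ratio. The power $2$ is also optimal.

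## 1 Introduction

A classifier can keep improving on test data long after it stops making training errors (Power et al., 2022). Vedantam, Das and Lakshminarayanan (2026) showed that this happens even for a linear model on separable data. Their lower bound on the generalization time uses a test distribution concentrated near the decision boundary. When they test on the training distribution, they see almost no delay.

Without distribution shift, learning theory limits what a delay can look like. Any halfspace that fits $N$ independent samples has error $O(d\ln(N/d)/N)$ (Blumer et al., 1989). The limit of gradient descent is the support vector machine, or SVM (Soudry et al., 2018), whose error is $O(d/N)$ (Bousquet et al., 2020). In worst-case terms, training past interpolation can therefore gain at most a logarithmic factor.

**Our contribution.** We show that this whole factor can be at stake, and that gaining it can take exponential time.

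**Question 1.** How large can the test error of gradient descent be after it has fitted an i.i.d. sample?

**Answer.** It can be essentially as large as that of the worst interpolating halfspace. The coefficient of $\ln(N/d)/N$ can be $\lfloor(d-5)/2\rfloor$ (Theorem 4.1) and cannot exceed $\lfloor d/2\rfloor$ (Proposition 4.2). The lower bound holds for all iterates up to an exponential time at once. No stopping rule within that time makes gradient descent an optimal PAC learner, even a rule that sees the test error.

**Question 2.** How long must gradient descent run before it inherits the rate of the SVM?

**Answer.** For fixed $N$ and $d$, the worst-case time is $\exp(\Theta(\kappa^2))$ (Theorem 4.3 and Proposition 4.4).

The two theorems are the new results. The two propositions follow from known techniques and are included to show that the theorems are sharp.

## 2 Related Work

Delayed generalization has been analyzed for linear estimators (Levi et al., 2024), near the separability threshold (Beck et al., 2025), and under large initialization with weight decay (Lyu et al., 2024). For separable data, Ji and Telgarsky (2019, 2021) give rates of convergence to the maximum margin. Shamir (2021) and Schliserman and Koren (2023) give risk bounds in terms of the margin. For some Gaussian mixtures, early stopping is minimax optimal while interpolation is not (Buna et al., 2026).

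Coupon-collector arguments show that some consistent learners pay an extra logarithm (Haussler et al., 1994; Auer and Ortner, 2007). Suboptimality is also known for a one-inclusion graph algorithm with a chosen orientation (Aden-Ali et al., 2023) and for AdaBoost with a chosen weak learner (Høgsgaard et al., 2023).

The closest statistical result is that of Kontorovich and Larsen (2026), who show that a consistent halfspace with error $\Omega(d\ln(N/d)/N)$ can exist. That halfspace is selected after the sample is seen. We choose only the distribution, and gradient descent finds the bad halfspace by itself.

The idea of storing information about the sample in the iterate, and then steering toward a bad empirical minimizer, comes from stochastic convex optimization (Livni, 2024; Schliserman et al., 2025). Those works design the loss and use a dimension that grows with the sample size. Here the loss is standard and $d=7$ suffices. Chatziafratis et al. (2019) program online gradient descent with an ordered sequence of examples, whereas a full batch has no order. Our use of examples as moving one-sided constraints is modelled on the sweeping process of Moreau (1977).

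## 3 Model Setup and Notation

The sample $(\mathbf x_i,y_i)_{i=1}^N$ is drawn i.i.d. from a distribution $\mathcal P$ on $\mathbb R^d\times\{-1,1\}$. Test points are also drawn from $\mathcal P$.

**Assumption 3.1 (Margin).** There are a unit vector $\mathbf w_*$ and $\gamma>0$ with $y\,\mathbf w_*^\top\mathbf x\ge\gamma/2$ almost surely.

**Assumption 3.2 (Bounded support).** $\|\mathbf x\|\le R$ almost surely.

We write $\rho=\sqrt{R^2+1}$, $\kappa=2\rho/\gamma$ and $r=N/d$. A sample is *centred* if its maximum-margin hyperplane passes through the origin, as Vedantam et al. assume. Our hard samples are centred. The upper bounds do not need this.

**Model.** The parameter is $\boldsymbol\vartheta=(\mathbf w,b)$. An example is represented by $\mathbf z=y(\mathbf x,1)$, and its *score* is $\mathbf z^\top\boldsymbol\vartheta$. It is classified correctly if its score is positive. At iteration $t$, the training accuracy is $P(t)$, the test accuracy is $Q(t)$, and the test error is $E(t)=1-Q(t)$.

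**Definition 3.3** (Vedantam et al., 2026). The generalization time $T_Q(\epsilon)$ is the least $t$ such that $Q(s)\ge(1-\epsilon)\sup_uQ(u)$ for all $s\ge t$. The training time $T_P(\epsilon)$ is defined in the same way from $P$.

**Loss and Update.** Let $\ell(u)=e^{-u}$ or $\ell(u)=\ln(1+e^{-u})$, and let $\mathcal L(\boldsymbol\vartheta)=\sum_i\ell(\mathbf z_i^\top\boldsymbol\vartheta)$. We run
$$\boldsymbol\vartheta(0)=0,\qquad \boldsymbol\vartheta(t+1)=\boldsymbol\vartheta(t)-\eta\nabla\mathcal L(\boldsymbol\vartheta(t)),\qquad 0<\eta\le\frac1{2N\rho^2}.\tag{1}$$
This range contains every step size that Vedantam et al. allow from this initialization.

## 4 Model Misclassifies the Points It Has Not Seen

Throughout, $r_0$ is a sufficiently large absolute constant, and
$$\epsilon_*=\Big\lfloor\frac{d-5}2\Big\rfloor\frac{\ln r-3\ln\ln r}{N}.$$

### 4.1 Theoretical Result on Test Error

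**Theorem 4.1.** Let $d\ge7$, $r\ge r_0$ and $\Lambda\ge N$. There is a finitely supported distribution satisfying Assumptions 3.1 and 3.2, with $\kappa\le N^{91}\Lambda$, for which the following holds with probability at least $1-r^{-1/2}$. The sample is centred, and for both losses and every step size in (1):

- (a) $P(t)=1$ whenever $\eta t\ge N^9$;
- (b) $E(t)\ge\epsilon_*$ whenever $0\le\eta t\le e^\Lambda$;
- (c) $E(t)=0$ for all sufficiently large $t$.

In particular, $T_P(\epsilon)\le\lceil N^9/\eta\rceil$ and $T_Q(\epsilon)\ge e^\Lambda/\eta$ for every $\epsilon<\epsilon_*$.

The proof is in Appendices B.1–B.6.

Take $\Lambda=N$ and the largest step size in (1). Training then takes $\mathrm{poly}(N)$ iterations, while generalization takes more than $e^N$. If $N/d$ is a large constant, $\epsilon_*$ is bounded below by a positive constant.

The value $\epsilon_*$ can hardly be increased.

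**Proposition 4.2.** Let $d\ge2$ and $r\ge r_0$, and let Assumption 3.1 hold. With probability at least $1-(\ln r)^{-d}$, every halfspace that fits the sample has test error at most
$$\frac{\lfloor d/2\rfloor\ln r+Cd\ln\ln r}{N},$$
where $C$ is an absolute constant.

Appendix B.7 derives this from the counting argument of Clarkson and Shor (1989).

The next two subsections describe the proof of Theorem 4.1 informally. The distribution has about $d/2$ blocks, each containing many rare points of mass about $(\ln r)/N$. Most blocks have a rare point that the sample misses. Gradient descent must locate such a point and misclassify it, although that point contributes no gradient.

### 4.2 Phase 1: Calibration

An example of very large norm acts as a wall. Its score cannot become very negative, because the loss decreases, and it exerts almost no force when its score is large. The number of copies of a wall in the sample hardly matters. This removes the sampling noise from the construction.

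Two examples of much smaller norm drive the system. The first raises a coordinate $p$ and then becomes inactive, so $p$ freezes and serves as a unit of length. The second raises a coordinate $\tau$ for much longer and serves as a clock.

### 4.3 Phases 2 and 3: Search and plateau

Each block has a level coordinate $v$ and a memory coordinate $q$. As the clock advances, walls called *probes* take turns pushing $v$ upward. The rare points are the probes with odd index.

If probe $j$ is absent, $v$ lags by about $jp$ during its turn. A *sensor* wall then pushes $q$ up to this lag. After the search, $q\approx jp$, where $j$ is the largest absent index.

When the search ends, all probes demand the same value of $v$, apart from a small multiple of
$$2iq-i^2p\approx p\big(j^2-(i-j)^2\big).$$
This is largest at $i=j$. The probes in the sample raise $v$ only as far as they need, so the absent probe $j$ is left misclassified. Growth in the maximum-margin direction eventually repairs the error, but that growth is logarithmic in $t$.

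### 4.4 Theoretical Result on Generalization Time

Slowing the clock gives a later plateau for the same $\kappa$.

**Theorem 4.3.** Theorem 4.1 also holds with $\kappa\le N^{91}\sqrt\Lambda$, if (b) is restricted to $e^{3\Lambda/4}\le\eta t\le e^\Lambda$. For that distribution and every $\epsilon<\epsilon_*$,
$$T_P(\epsilon)\le\lceil N^9/\eta\rceil,\qquad T_Q(\epsilon)\ge\eta^{-1}\exp\big(\kappa^2/N^{182}\big).$$

The proof is completed in Appendix B.6. The power of $\kappa$ is optimal.

**Proposition 4.4.** Let Assumptions 3.1 and 3.2 hold. Let $\hat{\boldsymbol\vartheta}$ minimize $\|\boldsymbol\vartheta\|$ subject to $\mathbf z_i^\top\boldsymbol\vartheta\ge1$ for all $i$, and put $T^*=8(3N)^{2\kappa^2}/(\eta\gamma^2)$. For $t\ge T^*$, the iterate $\boldsymbol\vartheta(t)$ correctly classifies every $\mathbf z$ with $\|\mathbf z\|\le\rho$ and $\mathbf z^\top\hat{\boldsymbol\vartheta}\ge1$. Consequently,
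$$\mathbb E\Big[\sup_{t\ge T^*}E(t)\Big]\le\frac{d+1}{N+1}.$$

The proof, in Appendix B.8, combines an entropy argument in the style of Ji and Telgarsky (2019) with the leave-one-out bound of Vapnik and Chervonenkis (1974).

## 5 Dataset and Analysis

### 5.1 Dataset distribution details

One construction serves both theorems. Take $\sigma=1$ for Theorem 4.1 and $\sigma=\Lambda$ for Theorem 4.3. Set
$$m=\Big\lfloor\frac{d-5}2\Big\rfloor,\quad k=\Big\lfloor\frac r{100\ln r}\Big\rfloor,\quad K=2k,\quad h=N^{-4},\quad \chi=N^{-16},\quad M=\Lambda N^{27},$$
$$(S_1,S_2,S_3,S_4)=\sigma^{-1/2}\big(N^{19},N^{38},N^{57},N^{59}\big).$$

**Registers.** We use $5+2m\le d$ coordinates of $\mathbf w$. The first is $w_0$, with unit vector $\mathbf e_0$. The others, after rescaling, are called registers. Four registers are shared:
$$\tilde p=S_1w_p,\qquad\tilde\tau=S_1w_\tau,\qquad u_1=S_2w_{u_1},\qquad u_2=S_2w_{u_2}.$$
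Each of the $m$ blocks has two more, $v=S_3w_v$ and $q=S_4w_q$. We omit the block index. Define the linear forms
$$\tilde H=N^3(\tilde p+\tilde\tau),\qquad\tilde G=K\tilde p-\tilde\tau,\qquad\tilde D_i=\tilde H+2i(u_2-\tilde H)-i^2(u_1-\tilde H).$$

**Walls.** A linear form $f$ in the registers can be written as $f=\mathbf f^\top\mathbf w$. Its *wall* is the example $\mathbf x=2h\mathbf e_0+M\mathbf f$ with label $+1$. We use the walls of the following forms, where $i$ ranges over $0,\dots,K$. Each form has an *owner*, a register whose coefficient in it is $1$.

| Name | Owner | Forms |
|---|---|---|
| Shared walls | $u_1$ | $u_1-\tilde H$ and $u_1-\tilde H-\tilde G$ |
| Shared walls | $u_2$ | $u_2-\tilde H-2i\tilde G+i^2\tilde p$ |
| Probes, in each block | $v$ | $F_i=v-\tilde D_i-\chi(2iq-i^2\tilde p)$ |
| Sensors, in each block | $q$ | $q+v-\tilde D_i$, for odd $i$ |
| Floor, in each block | $q$ | $q$ |

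**Other points.** The point $\mathbf x_+=h\mathbf e_0$ has label $+1$, and $\mathbf x_-=-h\mathbf e_0$ has label $-1$. Put $\theta_1=1+N^7/\sigma$ and $\theta_2=1+1/\sigma$. The two driving points, both with label $+1$, are
$$\mathbf x_{(1)}=\theta_1h\mathbf e_0+\frac{\theta_1}{\sigma S_1}\mathbf e_p,\qquad \mathbf x_{(2)}=\theta_2h\mathbf e_0+\frac{\theta_2}{N^3\sigma S_1}\mathbf e_\tau.$$

**Masses.** Each odd probe has mass $\mu/N$, where $\mu=\ln\big(k/(2\ln r)\big)$. Every other wall and each driving point has mass $2(\ln r)/N$. There are at most $4kd$ of these atoms altogether, so their total mass is at most $0.08$. The point $\mathbf x_-$ has mass $0.01$, and $\mathbf x_+$ has the rest.

### 5.2 Analysis of the construction

Assumption 3.1 holds with $\mathbf w_*=\mathbf e_0$ and $\gamma=2h$. In every form, all coefficients are at most $N^5$ in absolute value, and those of $v$ and $q$ are at most $1$. The largest norm $R$ of an atom therefore satisfies $MS_4\le R\le2MS_4$. This gives
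$$\rho\ge MS_4\ge N^{86},\qquad N^{90}\Lambda/\sqrt\sigma\le\kappa\le N^{91}\Lambda/\sqrt\sigma.\tag{2}$$

Suppose the sample contains $\mathbf x_+$ and $\mathbf x_-$. Their SVM constraints give $hw_0\ge1+|b|$. The parameter $(\mathbf e_0/h,0)$ satisfies the constraint of every atom. It is therefore the SVM solution, whether or not the bias is penalized. So the sample is centred, and its only support vectors are the copies of $\mathbf x_\pm$.

The support-vector imbalance, which controls the delay bound of Vedantam et al., is typically a constant here. The exponential delay comes from the part of the residual orthogonal to the support vectors, where the registers lie.

## 6 Conclusion and Limitations

Without distribution shift, gradient descent can spend an exponential time at essentially the largest test error that an interpolating halfspace can have. The optimal sample complexity of its limit does not transfer to its iterates before time $\exp(\Theta(\kappa^2))$, for fixed $N$ and $d$.

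The distribution is a worst-case one. It depends on $N$ and uses widely separated feature scales, whose exponents we have not optimized. The two coefficients of $\ln(N/d)/N$ differ by up to $3$, and dimensions below $7$ are not covered. The time bounds match in $\kappa$ but not in $N$. We treat zero initialization and small constant step sizes, and make no claim about weight decay or large steps.

## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). The one-inclusion graph algorithm is not always optimal. *COLT*.
- Auer, P. and Ortner, R. (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning* 66.
- Beck, A., Levi, N., and Bar-Sinai, Y. (2025). Grokking at the edge of linear separability. *ICML*.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
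- Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
- Buna, A., Liu, S. X., and Rebeschini, P. (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- Chatziafratis, V., Roughgarden, T., and Wang, J. R. (2019). On the computational power of online gradient descent. *COLT*.
- Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
- Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Struct. Algorithms* 13.
- Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.* 115.
- Høgsgaard, M. M., Larsen, K. G., and Ritzert, M. (2023). AdaBoost is not an optimal weak to strong learner. *ICML*.
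- Ji, Z. and Telgarsky, M. (2019). The implicit bias of gradient descent on nonseparable data. *COLT*.
- Ji, Z. and Telgarsky, M. (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.
- Kontorovich, A. and Larsen, K. G. (2026). A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004.
- Levi, N., Beck, A., and Bar-Sinai, Y. (2024). Grokking in linear estimators: a solvable model that groks without understanding. *ICLR*.
- Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.
- Lyu, K., Jin, J., Li, Z., Du, S., Lee, J., and Hu, W. (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*.
- McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17.
- Moreau, J.-J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26.
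- Power, A., Burda, Y., Edwards, H., Babuschkin, I., and Misra, V. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- Schliserman, M. and Koren, T. (2023). Tight risk bounds for gradient descent on separable data. *NeurIPS*.
- Schliserman, M., Sherman, U., and Koren, T. (2025). The dimension strikes back with gradients. *ALT*.
- Shamir, O. (2021). Gradient methods never overfit on separable data. *JMLR* 22.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- Vapnik, V. and Chervonenkis, A. (1974). *Theory of Pattern Recognition*. Nauka.
- Vedantam, A., Das, N., and Lakshminarayanan, C. (2026). On the dynamics of delayed generalization in linear models. arXiv:2602.08302.

# Supplementary Materials

## A Notation

Since $\Lambda\ge N\ge r\ge r_0$, we freely use inequalities that hold for all large $r$. In particular, $K\le N/100$.

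- $\Delta X=X(t+1)-X(t)$, $\mathcal T=\lfloor e^\Lambda/\eta\rfloor$, $\delta=N^{-22}$ and $\delta'=N^5\delta=\chi/N$.
- $g=-\ell'$, and $n_{\mathbf z}$ is the number of copies of the atom $\mathbf z$ in the sample.
- $\alpha_{\mathbf z}(t)=\eta n_{\mathbf z}\sum_{s<t}g(\mathbf z^\top\boldsymbol\vartheta(s))$. These coefficients are nondecreasing, and $\boldsymbol\vartheta=\sum_{\mathbf z}\alpha_{\mathbf z}\mathbf z$.
- The subscripts $+,-,1,2$ on $n,\alpha,\beta,\theta$ refer to $\mathbf x_+,\mathbf x_-,\mathbf x_{(1)},\mathbf x_{(2)}$.
- $\theta_{\mathbf z}=y\,\mathbf e_0^\top\mathbf x/h$, which lies in $[1,2N^7]$.
- $\beta_{\mathbf z}=h^2\theta_{\mathbf z}\alpha_{\mathbf z}$, and $\omega=hw_0=\sum_{\mathbf z}\beta_{\mathbf z}$.
- $p=\theta_1\alpha_1/\sigma=N^8\beta_1/\sigma$ and $\tau=\theta_2\alpha_2/(N^3\sigma)=N^5\beta_2/\sigma$. These are the contributions of the driving points to $\tilde p$ and $\tilde\tau$. Both are nondecreasing.
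- $t_1$ is the first time at which $\omega\ge\sigma N^{-6}$.

The score of $\mathbf x_\pm$ is $\omega\pm b$. The score of the wall of $f$ is $Mf+2\omega+b$. The scores of the driving points are
$$\theta_1\omega+b+\theta_1N^{-38}\tilde p\qquad\text{and}\qquad\theta_2\omega+b+\theta_2N^{-41}\tilde\tau.\tag{3}$$

## B Proofs

### B.1 Descent and sampling

Both losses satisfy
$$0<\ell''\le g\le\ell\le e^{-u},\qquad \ell(u)\ge-u,\qquad \ln2\le\ell(0)\le1.$$
Also $g(u)\ge e^{-u}/2$ for $u\ge0$, and $g(u+c)\ge e^{-c}g(u)$ for all $u$ and all $c\ge0$.

**Lemma B.1.** For any sample with $\|\mathbf z_i\|\le\rho$, the loss along (1) is nonincreasing and at most $N$. For every $\mathbf u$,
$$\|\boldsymbol\vartheta(t)-\mathbf u\|^2+2\eta t\,\mathcal L(\boldsymbol\vartheta(t))\le\|\mathbf u\|^2+2\eta t\,\mathcal L(\mathbf u).\tag{4}$$

*Proof.* Suppose $\mathcal L\le N$, as holds at time $0$. The next step changes each score by at most $\eta N\rho^2\le1/2$. Along that step the Hessian has norm at most $e^{1/2}N\rho^2\le1/\eta$. Hence $\Delta\mathcal L\le-\frac\eta2\|\nabla\mathcal L\|^2$, and the induction continues. By convexity,
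$$\Delta\|\boldsymbol\vartheta-\mathbf u\|^2\le2\eta\big(\mathcal L(\mathbf u)-\mathcal L(\boldsymbol\vartheta(t+1))\big).$$
Summing over $t$ gives (4). ∎

Call a block *good* if the sample contains all of its even probes, all of its sensors and its floor, and misses at least one of its odd probes.

**Lemma B.2.** With probability at least $1-r^{-1/2}$:

- $n_+\ge N/2$ and $1\le n_-\le N/50$;
- both driving points and all shared walls are in the sample;
- at least $(1-r^{-1/3})m$ blocks are good.

*Proof.* The first item fails with probability $e^{-\Omega(N)}$ by Hoeffding's inequality. An atom of mass $2(\ln r)/N$ is missed with probability at most $r^{-2}$. So the second item fails with probability at most $(2k+5)r^{-2}\le1/r$. Likewise, a given block lacks a required wall with probability at most $1/r$.

An odd probe is missed with probability $(1-\mu/N)^N\ge e^{-\mu}/2=(\ln r)/k$. Multinomial counts are negatively associated, so the probability that several atoms all appear is at most the product of their individual probabilities of appearing (Dubhashi and Ranjan, 1998). Thus all $k$ odd probes of a block appear with probability at most $1/r$.

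Each block therefore fails to be good with probability at most $2/r$. By Markov's inequality, the third item fails with probability at most $2r^{-2/3}$. ∎

Through Appendix B.6 we fix a sample with these properties. The rest of the argument is deterministic.

Since $g\le\ell$, we have $\sum_{\mathbf z}\Delta\alpha_{\mathbf z}\le\eta N\le1/(2\rho^2)$. By (2), at every step
$$|\Delta b|,\quad N^7\Delta\omega,\quad\Delta\tau\quad\le\ \delta.\tag{5}$$

### B.2 Bias dynamics

**Lemma B.3.**

- (a) $b(t)\ge\min(\omega(t),1/2)\ge0$ for all $t$.
- (b) $0\le2\omega+b\le6\Lambda N^4$ for $t\le\mathcal T$.
- (c) $P(t)=1$ if $\eta t\ge N^9$.
- (d) $\omega(t)\ge\Lambda/2$ if $\eta t\ge e^{3\Lambda/4}$.

*Proof.* (a) We use induction on $t$. Let $X$ be the sum of $\Delta\alpha_{\mathbf z}$ over the positive atoms, and let $Y=\Delta\alpha_-$. Then $\Delta b=X-Y$ and $\Delta\omega\le\frac2N(X+Y)$. If $0\le b\le1$, then
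$$X\ge\eta n_+g(\omega+b)\ge25e^{-2}\,\eta n_-g(\omega-b)\ge3Y.$$
So $\Delta b\ge(X+Y)/2\ge\Delta\omega$, which preserves the claim. If $b>1$, then $b(t+1)\ge1/2$ by (5).

(b) Apply (4) with $\mathbf u=(2\Lambda\mathbf e_0/h,0)$, for which $\mathcal L(\mathbf u)\le Ne^{-2\Lambda}$. For $t\le\mathcal T$ this gives $\|\boldsymbol\vartheta\|\le2\|\mathbf u\|+1\le5\Lambda N^4$. The claim follows from this and (a).

(c) Apply (4) with $\mathbf u=(\ln(4N)\mathbf e_0/h,0)$. It gives $\mathcal L\le\frac14+N^8\ln^2(4N)/(2\eta t)<\ln 2$. Hence every training score is positive.

(d) The comparator in (b) gives $\mathcal L\le Ne^{-2\Lambda}+2\Lambda^2N^8e^{-3\Lambda/4}<\ell(\Lambda/2)$. So the score $\omega-b$ of $\mathbf x_-$ exceeds $\Lambda/2$, and $b\ge0$. ∎

### B.3 Walls

A wall is *tight* at time $s$ if it is in the sample and its form satisfies $f(s)\le\delta$. A *push* is a quantity
$$a(t)=MS^2\sum_{\mathbf z\in\mathcal W}\alpha_{\mathbf z}(t),$$
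where $\mathcal W$ is a set of walls and $S\in\{S_2,S_3,S_4\}$.

**Lemma B.4.** Let $t\le\mathcal T$.

- (a) Every wall in the sample satisfies $f(t)\ge-\delta$.
- (b) Every push satisfies $0\le\Delta a\le\delta$.
- (c) Let $\Phi\ge0$. If $a(s)\le\Phi$ at every time $s<t$ at which some wall of $\mathcal W$ is tight, then $a(t)\le\Phi+2\delta$.

*Proof.* (a) Since $\mathcal L\le N$, each training score is at least $-N$. Lemma B.3(b) then gives $f\ge-7\Lambda N^4/M\ge-\delta$.

(b) By (2), $\Delta a\le MS_4^2/(2\rho^2)\le1/(2M)\le\delta$.

(c) When no wall of $\mathcal W$ is tight, each sampled wall of $\mathcal W$ has score at least $M\delta=\Lambda N^5$. All such steps before $\mathcal T$ together increase $a$ by at most $MS_4^2Ne^{\Lambda}e^{-\Lambda N^5}\le\delta$. If some time before $t$ has a tight wall of $\mathcal W$, apply (b) at the last such time. Otherwise $a(t)\le\delta$. ∎

For an owner $c$ with scale $S_c$, let $a_c$ be the push with $S=S_c$ and with $\mathcal W$ the set of walls owned by $c$. A wall $\mathbf z$ whose form has coefficient $f_{c'}$ on a register $c'$ contributes
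$$MS_{c'}^2f_{c'}\alpha_{\mathbf z}\tag{6}$$
to that register.

### B.4 Register dynamics

Define the following functions of $p,\tau\ge0$:
$$H=N^3(p+\tau),\qquad G=Kp-\tau,\qquad B=\max(G,0),$$
$$A=\max_{i\in\{0,\dots,K\}}(2iG-i^2p),\qquad D_i=H+2iA-i^2B.$$

**Lemma B.5.** Let $0\le i\le K$ and $1\le j\le K-1$ be integers.

- (a) $H+B$, $H+A$, $D_i$ and $D_i-\chi i^2p$ are nonnegative, and nondecreasing in both $p$ and $\tau$.
- (b) $D_j-\max(D_{j-1},D_{j+1})\le jp$.
- (c) If $0\le\tau-(K-j)p\le\delta$, then $D_j-D_i\ge jp-N^2\delta$ for all $i\ne j$.
- (d) If $\tau\ge Kp$, then $D_i=H$.

*Proof.* (a) These functions are continuous, piecewise linear and zero at the origin. On each piece,
$$0\le\partial_pB\le K,\quad-1\le\partial_\tau B\le0,\quad0\le\partial_pA\le K^2,\quad-2K\le\partial_\tau A\le0.$$
The partial derivatives of $H$ equal $N^3$, which dominates all negative terms.

(b) The left side equals $B-2|A-jB|$. If $B\le jp$, we are done. Otherwise $G=B$, so $A\ge2jB-j^2p$. Then $2(A-jB)\ge2j(B-jp)\ge B-jp$.

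(c) At $\tau=(K-j)p$ we have $B=jp$ and $A=j^2p$. Hence $D_j-D_i=j(i-j)^2p$ there. This difference is $5K^2$-Lipschitz in $\tau$.

(d) Here $G\le0$, so $A=B=0$. ∎

From now on these functions are evaluated at $(p(t),\tau(t))$. Those in (a) are then nondecreasing in $t$.

**Lemma B.6.** For all $t\le\mathcal T$, and in every block, the following hold.

- (a) Every owner has $a_c\le N^9$. Moreover $|\tilde p-p|\le\delta$, $|\tilde\tau-\tau|\le\delta$, and
$$a_v\le v\le a_v+N^{-4}a_q,\qquad a_q-N^{-2}\le q\le a_q.\tag{7}$$
- (b) $p\le3N^2$ and $\tau\le24N^5$. If $t\ge t_1$, then $p(t)\le p(t_1)+\delta$.
- (c) $|\tilde D_i-D_i|\le\delta'$ and $|F_i-(v-D_i)|\le N^{-6}$ for all $i$.

*Proof.* Let $T\le\mathcal T$ be the last time at which every $a_c$ is at most $N^9$. We prove the claims for $t\le T$ and then show that $T=\mathcal T$.

**Effect of walls on other registers.** There are at most $N$ owners, and each coefficient of a form is at most $N^5$ in absolute value. Whenever a shared register occurs in a form that it does not own, the owner's scale is larger by a factor of at least $N^{19}$. By (6),
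$$|\tilde p-p|,\ |\tilde\tau-\tau|,\ |u_1-a_{u_1}|,\ |u_2-a_{u_2}|\ \le\ N\cdot N^9\cdot N^5\cdot N^{-38}\le\delta.$$
The sensors add between $0$ and $N^{-4}a_q$ to $v$. The probes subtract between $0$ and $2\chi KN^4a_v\le N^{-2}$ from $q$. This proves (a).

**Driving points.** The last terms in (3) are at least $-1$. Hence, for $l=1,2$,
$$\Delta\alpha_l\le\eta Ne^{1-\theta_l\omega-b},\qquad\Delta\omega\ge h^2\Delta\alpha_+\ge\tfrac14h^2\eta Ne^{-\omega-b}.$$
It follows that $\Delta\alpha_l\le11N^8e^{-(\theta_l-1)\omega}\Delta\omega$. By (5), $(\theta_l-1)\Delta\omega\le\delta$. Comparing the sum with an integral gives, for $s\le t\le T$,
$$\alpha_l(t)-\alpha_l(s)\le\frac{12N^8}{\theta_l-1}\,e^{-(\theta_l-1)\omega(s)}.$$
Taking $l=2$ and $s=0$ gives $\tau\le24N^5$. If $t\ge t_1$, taking $l=1$ and $s=t_1$ gives $p(t)-p(t_1)\le24N^8e^{-N}\le\delta$. For $t\le t_1$ we have $\omega\le2\sigma N^{-6}$, so $p\le N^8\omega/\sigma\le2N^2$. This proves (b). It also shows that the functions in Lemma B.5(a) are at most $26N^8$.

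**Shared registers.** Replacing $(\tilde p,\tilde\tau)$ by $(p,\tau)$ changes a shared form by at most $3N^3\delta$. All shared walls are in the sample, so Lemma B.4(a) gives
$$u_1\ge H+B-3N^3\delta-\delta.$$
If a wall of $u_1$ is tight at a time $s<t$, then monotonicity gives
$$a_{u_1}(s)\le u_1(s)+\delta\le(H+B)(t)+3N^3\delta+2\delta.$$
Lemma B.4(c) now yields $|u_1-H-B|\le4N^3\delta$. The same argument yields $|u_2-H-A|\le4N^3\delta$. Therefore
$$|\tilde D_i-D_i|\le2N^3\delta+(2K+K^2)\,6N^3\delta\le\delta'.$$
Since $|q|\le N^9$ and $|\tilde p|\le4N^2$, we also have $\chi|2iq-i^2\tilde p|\le N^{-6}/2$. This proves (c).

**Extension to $\mathcal T$.** At a tight probe, $a_v\le v\le26N^8+1$. At a tight sensor or floor, $v\ge0$ gives $a_q\le q+N^{-2}\le26N^8+1$. By Lemma B.4(c) and the previous step, every owner has $a_c(T)\le27N^8$. If $T<\mathcal T$, then Lemma B.4(b) gives $a_c(T+1)\le N^9$, contradicting the choice of $T$. ∎

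**Lemma B.7.** Suppose $t\le\mathcal T$ and $\omega(t)\ge\sigma/2$. Then $t\ge t_1$, and
$$p(t_1)\ge1/60,\qquad\tau(t_1)\le2/N,\qquad\tau(t)\ge Kp(t).$$

*Proof.* Clearly $t\ge t_1$, and $\tau(t_1)\le N^5\omega(t_1)/\sigma\le2/N$.

Since $b\ge0$, the coefficient $\alpha_-$ is at most the sum of all other coefficients. As $\theta_{\mathbf z}\ge\theta_-=1$, the same is true of $\beta_-$. The coefficients of the walls sum to at most $N^{10}/(MS_2^2)\le\sigma/4$. Therefore, up to time $\mathcal T$,
$$\omega\le2(\beta_++\beta_1+\beta_2)+\sigma N^{-8}.\tag{8}$$
By Lemma B.6, the last terms in (3) lie in $[-1,1]$.

Let $t_0\le t_1$ be the first time at which $\omega\ge\sigma N^{-7}$. Before $t_0$, the score of $\mathbf x_{(1)}$ is at most $\omega+b+2$, and that of $\mathbf x_{(2)}$ is at least $\omega+b-1$. Since $n_1\ge1$ and $\theta_1\ge\theta_2\ge1$,
$$\Delta\beta_++\Delta\beta_2\le(e^2+e^3)N\Delta\beta_1.$$
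At $t_0$, (8) gives $\sigma N^{-7}\le56N\beta_1+\sigma N^{-8}$. Hence $p(t_1)\ge p(t_0)\ge1/60$.

Let $t_2\le t$ be the first time at which $\omega\ge\sigma/2$. Before $t_2$, the score of $\mathbf x_{(2)}$ is at most $\omega+b+2$, so $\Delta\beta_+\le e^2N\Delta\beta_2$. Also $\beta_1\le3\sigma N^{-6}$ by Lemma B.6(b). At $t_2$, (8) gives $\beta_2\ge\sigma/(40N)$. Hence $\tau(t)\ge N^4/40\ge3KN^2\ge Kp(t)$. ∎

### B.5 Misclassification of a missing point

**Lemma B.8.** Suppose $t\le\mathcal T$ and $\omega(t)\ge\sigma/2$. In a good block, let $j$ be the largest index of a probe missing from the sample. Then $\boldsymbol\vartheta(t)$ misclassifies probe $j$.

*Proof.* Put $\bar p=p(t)\ge1/60$ and $\xi=121N^{-2}$, so that $2K\xi\le1/10$.

**The memory never rises much above $j\bar p$.** By Lemmas B.4(a) and B.6(c), each sampled probe $i$ enforces $v\ge D_i-N^{-6}-\delta$. If sensor $j'$ is tight at a time before $t$, then at that time
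$$q\le D_{j'}-\max_{i\text{ sampled}}D_i+2N^{-6}.$$
If probe $j'$ is sampled, the right side is at most $2N^{-6}$. Otherwise $j'\le j$, and the even probes $j'\pm1$ are sampled. Lemma B.5(b) then bounds the right side by $j\bar p+2N^{-6}$. If the floor is tight, then $q\le\delta$.

In each case, (7) gives $a_q\le j\bar p+2N^{-6}+N^{-2}$. By Lemma B.4(c),
$$q(s)\le a_q(s)\le j\bar p+2N^{-2}\le(j+\xi)\bar p\qquad\text{for all }s\le t.\tag{9}$$

**The memory nearly reaches $j\bar p$.** By Lemma B.7, $\tau-(K-j)p$ is negative at $t_1$ and positive at $t$. Let $s\in(t_1,t]$ be the first time at which it is nonnegative. Since $p$ is nondecreasing, (5) shows that its value at $s$ is at most $\delta$. Also $p(s)\ge\bar p-\delta$ by Lemma B.6(b).

Write $D^*=\max_{i\ne j}D_i(s)$. Lemma B.5(c) gives
$$D_j(s)-D^*\ge j\bar p-2N^2\delta.$$
Probe $j$ is absent, so it is never tight. If another probe is tight before time $s$, then at that time $a_v\le v\le D^*+N^{-6}+\delta$, by monotonicity. Lemma B.4(c) gives $a_v(s)\le D^*+2N^{-6}$. By (7) and (9),
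$$v(s)\le D^*+4N^{-6}+N^{-3}\bar p.$$
Sensor $j$ is sampled, so
$$q(s)\ge\tilde D_j(s)-v(s)-\delta\ge j\bar p-N^{-3}\bar p-5N^{-6}.$$
Since $a_q$ is nondecreasing, (7) gives
$$q(t)\ge q(s)-N^{-2}\ge(j-\xi)\bar p.\tag{10}$$

**The level stays below what probe $j$ needs.** The register $v$ is itself a push, with $S=S_3$ and with $\mathcal W$ the probes and sensors of its block. We apply Lemma B.4(c) to it directly. By Lemmas B.7 and B.5(d), $D_i(t)=H(t)$ for every $i$.

Suppose probe $i$ is tight at a time $s'<t$. Then $i\ne j$, so $2ij-i^2\le j^2-1$. Using (9) and Lemma B.5(a),
$$\begin{aligned}v(s')&\le(D_i-\chi i^2p)(s')+2\chi i\,q(s')+2\delta'\\&\le H(t)+\chi\bar p\,(2ij-i^2+2K\xi)+2\delta'\\&\le H(t)+\chi\bar p\,(j^2-0.9)+2\delta'.\end{aligned}$$
If instead a sensor is tight at $s'$, the floor gives $q(s')\ge-\delta$, and so $v(s')\le H(t)+2\delta'$. Since $j\ge1$, the displayed bound covers this case too. Therefore
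$$v(t)\le H(t)+\chi\bar p\,(j^2-0.9)+3\delta'.$$
On the other hand, (10) shows that at time $t$
$$\tilde D_j+\chi(2jq-j^2\tilde p)\ge H(t)+\chi\bar p\,(j^2-0.1)-2\delta'.$$
Subtracting gives $F_j(t)\le-0.8\,\chi\bar p+5\chi/N\le-\chi/100$. By Lemma B.3(b), the score of probe $j$ is at most
$$-\Lambda N^{11}/100+6\Lambda N^4<0.\qquad∎$$

### B.6 Proofs of Theorems 4.1 and 4.3

Work on the event of Lemma B.2. Section 5.2 shows that the sample is centred, and (2) gives both bounds on $\kappa$. Part (a) is Lemma B.3(c). Every atom satisfies $\mathbf z^\top\hat{\boldsymbol\vartheta}\ge1$, so part (c) follows from Proposition 4.4.

For part (b), note that $\mu=\ln r-2\ln\ln r-O(1)$. If $t\le\mathcal T$ and $\omega(t)\ge\sigma/2$, then Lemma B.8 gives a misclassified odd probe in each good block. Hence
$$E(t)\ge(1-r^{-1/3})\,m\mu/N\ge\epsilon_*.$$

When $\sigma=1$, the remaining times have $\omega(t)<1/2$. At those times $\omega-b\le0$ by Lemma B.3(a). So $\mathbf x_-$ is misclassified, and $E(t)\ge0.01\ge\epsilon_*$.

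When $\sigma=\Lambda$, Lemma B.3(d) gives $\omega(t)\ge\sigma/2$ whenever $\eta t\ge e^{3\Lambda/4}$.

In both cases $\sup_uQ(u)=1$ and $E(\mathcal T)\ge\epsilon_*$. Thus $T_Q(\epsilon)\ge\mathcal T+1\ge e^\Lambda/\eta$ for $\epsilon<\epsilon_*$. When $\sigma=\Lambda$, (2) also gives $\Lambda\ge\kappa^2/N^{182}$. ∎

### B.7 Proof of Proposition 4.2

Put $d_0=\lfloor d/2\rfloor$. We use the following consequence of the Upper Bound Theorem (McMullen, 1970). Given $n$ points in general position in $\mathbb R^d$, at most $2\binom n{d_0}$ oriented hyperplanes pass through $d$ of them and have none on their open positive side.

**Counting error sets.** Take $n$ examples, and rescale each $\mathbf z$ so that $(\mathbf w_*,0)^\top\mathbf z=1$. They now lie in a $d$-dimensional affine space, and every nonempty proper error set is cut off by a closed halfspace. Enlarge these halfspaces slightly and perturb the points into general position. All of the finitely many error sets are preserved.

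Let $J$ be an error set of size $j$, where $1\le j<n$. The affine functions that are nonnegative on $J$ and nonpositive on the other points form a nonzero pointed cone. An extreme ray of this cone vanishes at exactly $d$ points. So $J$ is determined by an oriented hyperplane through $d$ points, with at most $j$ points on its positive side, together with a subset of those $d$ points.

Keep each point independently with probability $\pi=d/(j+d)$. For a given such hyperplane, its $d$ points are kept and its positive side becomes empty with probability at least $\pi^d(1-\pi)^j\ge\pi^de^{-d}$. The expected number of hyperplanes for which this happens is at most $2\binom n{d_0}\pi^{d_0}$. Hence the number of error sets of size $j$ is at most
$$2(2e)^d\binom n{d_0}(1+j/d)^d.$$

**Ghost sample.** Let $\lambda=\lceil\ln r\rceil$, and extend the sample to $n=\lambda N$ independent examples. Let $\epsilon$ be the bound in the proposition, which we may assume is below $1$.

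Suppose a halfspace fits the first $N$ examples and has error above $\epsilon$. A binomial median is at least the integer part of its mean. So, with probability at least $1/2$, this halfspace errs on at least $j_0=\lfloor\epsilon(n-N)\rfloor$ of the other examples. Under a random ordering, a fixed set of size $j$ avoids the first $N$ positions with probability at most $e^{-j/\lambda}$.

Since $(1+j/d)^d\le(2\lambda^2)^de^{j/(2\lambda^2)}$, the failure probability is at most
$$4(4e\lambda^2)^d(3e\lambda r)^{d_0}\sum_{j\ge j_0}e^{-(1-\frac1{2\lambda})j/\lambda}\le\exp\Big(d_0\ln r+O(d\ln\lambda)-\big(1-\tfrac2\lambda\big)\epsilon N\Big).$$
For a large enough $C$, this is at most $(\ln r)^{-d}$. ∎

### B.8 Proof of Proposition 4.4

Let $\bar\gamma=1/\|\hat{\boldsymbol\vartheta}\|\ge\gamma/2$ and $\mathbf e=\bar\gamma\hat{\boldsymbol\vartheta}$. Then $\mathbf e^\top\mathbf z_i\ge\bar\gamma$ for all $i$. By the KKT conditions, $\bar\gamma\mathbf e$ lies in the convex hull of the $\mathbf z_i$. Put $X=\bar\gamma\,\mathbf e^\top\boldsymbol\vartheta$, and let $\boldsymbol\vartheta_\perp$ be the component of $\boldsymbol\vartheta$ orthogonal to $\mathbf e$.

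At a given step, set
$$Z=\sum_ig(\mathbf z_i^\top\boldsymbol\vartheta),\qquad\pi_i=g(\mathbf z_i^\top\boldsymbol\vartheta)/Z,\qquad\bar{\mathbf z}=\sum_i\pi_i\mathbf z_i.$$
Then $\Delta\boldsymbol\vartheta=\eta Z\bar{\mathbf z}$, so $\Delta X\ge\eta\bar\gamma^2Z$ and $X\ge0$. Some training score is at most $X$, which gives $Z\ge e^{-X}/2$. Therefore $\Delta e^X\ge\eta\bar\gamma^2/2$, and
$$e^{X(t)}\ge1+\eta\gamma^2t/8.\tag{11}$$

Since $g(u)\le e^{-u}$, the score of example $i$ is at most $\ln\frac1{\pi_iZ}$. Averaging with the weights $\pi_i$ gives $\bar{\mathbf z}^\top\boldsymbol\vartheta\le X+\ln(2N)$. As $\mathbf e^\top\bar{\mathbf z}\ge\bar\gamma$, we obtain $\bar{\mathbf z}^\top\boldsymbol\vartheta_\perp\le\ln(2N)$. Using $\eta Z\rho^2\le1/2$,
$$\Delta\|\boldsymbol\vartheta_\perp\|^2\le2\eta Z\ln(2N)+\eta^2Z^2\rho^2\le2\ln(3N)\,\Delta X/\bar\gamma^2.$$
Thus $\|\boldsymbol\vartheta_\perp\|^2\le2X\ln(3N)/\bar\gamma^2$. Every $\mathbf z$ as in the statement therefore has score at least $X-\kappa\sqrt{2X\ln(3N)}$. By (11), this is positive for $t\ge T^*$.

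It follows that $\sup_{t\ge T^*}E(t)\le\mathcal P(\mathbf z^\top\hat{\boldsymbol\vartheta}<1)$. Now consider $N+1$ independent examples. By the KKT conditions and Carathéodory's theorem, their minimum-norm solution is a nonnegative combination of at most $d+1$ active examples. Deleting any other example leaves the solution unchanged, so the deleted example still satisfies its constraint. By exchangeability,
$$\mathbb E\,\mathcal P(\mathbf z^\top\hat{\boldsymbol\vartheta}<1)\le\frac{d+1}{N+1}.\qquad∎$$
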